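# Rescaled Partitioning: Space-Optimal Deterministic Quadtree Summaries for Sliding Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic summary of a stream of points in $[0,R)^d$, for fixed $d$ and $R^d\ge 1/\varepsilon$. Over a sliding window of $n\ge 1/\varepsilon$ points, it estimates the population of every quadtree cell, during any time interval inside the window, to within $\varepsilon n$. It occupies $O(1/\varepsilon)$ words of $\Theta(\log(Rn))$ bits, which is optimal for deterministic algorithms. The adaptive spatial partitioning of Hershberger, Shrivastava, Suri, and Tóth uses $O(\frac1\varepsilon\log R\log(\varepsilon n))$ words for windows, and later work uses $O(\frac1\varepsilon\log R)$.

If $n\ge\varepsilon^{-2}\log^6R$, an update takes $O(\log\log\frac1\varepsilon)$ time in the worst case on a word RAM with bit interleaving. The same space and time bounds hold for an entire stream of $n$ points, where in one dimension the summary also gives quantiles. For such streams this improves exponentially on the $O(\log\frac1\varepsilon)$ amortized update time of the space-optimal quantile sketch of Gupta, Singhal, and Wu.

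## 1 Introduction

A system that monitors packets or sensor readings rarely knows beforehand at what scale something unusual will appear. The event may involve one address, a subnet, or a large part of the domain. A useful summary should therefore estimate populations at all scales at once. It should also forget old data and spend very little time on each arrival.

Hershberger, Shrivastava, Suri, and Tóth [9] introduced *adaptive spatial partitioning* (ASP) for this purpose. Call a box of the quadtree on $[0,R)^d$, down to unit size, a *cell*. Their structure estimates cell populations to within $\varepsilon n$ using $O(\frac1\varepsilon\log R)$ words. Its amortized update time is $O(\log(\frac1\varepsilon\log R))$ once $n=\Omega(\frac1\varepsilon\log R)$. A sliding window multiplies the space by $\log(\varepsilon n)$.

We remove both logarithmic factors from the space and, for long streams, reduce the update time to the per-key cost of integer sorting. Our basic tool, *rescaled partitioning*, refines a small partition for a short period and then changes coordinates so that all its parts have the same length. A place where the partition made a large error gets stretched, and no place can be stretched indefinitely.

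Throughout, $d$ is fixed, $\varepsilon\le 1/6$, $R$ is a power of two, and $R^d,n\ge1/\varepsilon$. Logarithms are binary. We use a word RAM with words of $\Theta(\log(Rn))$ bits. For $d\ge2$ we count interleaving the bits of $d$ coordinates as one instruction. Simulating it by shifts and masks adds $O(\log\log R)$ time per point.

**Theorem 1.1.** *There are deterministic summaries of $O(1/\varepsilon)$ words, working space included, that estimate the following to within $\varepsilon n$:*

*(a) for an entire stream of $n$ points, with $n$ not known in advance, the population of any cell and, if $d=1$, the rank of any value;*

*(b) for a sliding window of size $n$, the number of points that fell in any given cell during any given time interval inside the window.*

*A query takes $O(\frac1\varepsilon\log^6R)$ time. The update times are as follows.*

| Assumption | Type of bound | (a) | (b) |
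|---|---|---|---|
| $n\ge\varepsilon^{-2}\log^6R$ | worst case | $O(\log\log\frac1\varepsilon)$ | $O(\log\log\frac1\varepsilon)$ |
| $n\ge\varepsilon^{-1}\log^6R$ | amortized | $O(\log\log\frac1\varepsilon)$ | $O(\log\frac1\varepsilon)$ |
| none | amortized | $O(\log^4R)$ | $O(\log^6R)$ |

*If $R\le\varepsilon^{-O(1)}$, each $O(\log\log\frac1\varepsilon)$ becomes $O(1)$. Every deterministic summary for (b) needs $\Omega(1/\varepsilon)$ words, even if it is queried only about the whole window.*

The space bound in (a) was known [7]; our contribution there is the update time. For $n<\varepsilon^{-1}\log^6R$, the update bound of the ASP can be better than ours. We have not optimized constants.

### 1.1 Sample Applications

**Hot and cold spots.** One summary of $O(1/\varepsilon)$ words finds the dense cells of every size in the current window, together with the large sparse cells. The same questions can be asked afterwards about any part of the window.

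**Hierarchical hot spots.** A cell is often of interest only if it remains dense after its dense subcells are discounted [6]. We obtain the standard approximate version of these cells over a window, in a number of words that does not depend on the depth of the hierarchy. Our hierarchy is the quadtree, as in [9]. We do not treat the lattice in which each coordinate is coarsened separately.

**Quantiles.** For $d=1$ and a long stream, part (a) is a deterministic quantile summary with $O(1/\varepsilon)$ words and doubly logarithmic update time.

### 1.2 Related Previous Work

For entire streams, the closest work is by Gupta, Singhal, and Wu [7]. They improved the q-digest [13], a one-dimensional relative of the ASP, to $O(\frac1\varepsilon(\log(\varepsilon U)+\log(\varepsilon n)))$ bits over a universe of size $U$. Wang [15] proved that this is optimal for deterministic algorithms. Their sketch is a recursion of q-digests, with $O(\log\frac1\varepsilon)$ amortized time per operation under mild assumptions. We borrow their observation that a tree grown from the top can be stored in a constant number of bits per node. Changes of coordinates take the place of their recursion.

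For sliding windows, Lee and Ting [10] estimate the frequencies of single items in $O(1/\varepsilon)$ words. Mitzenmacher, Steinke, and Thaler [11] run one such summary on each level of a hierarchy, which here gives $O(\frac1\varepsilon\log R)$ words. Ben Basat, Friedman, and Shahout [3] extend this level-by-level approach to time intervals, and Memento [2] gains speed by random sampling.

Cell populations can also be derived from ranks. The window quantile summary of Arasu and Manku [1] uses $O(\frac1\varepsilon\log\frac1\varepsilon\log n)$ words. With the sketch of [7] as its subroutine, it would still store on the order of $\frac1\varepsilon\log^2\frac1\varepsilon$ keys.

Our window summary uses a binary tree over time, as in [1], and encodes it following Wei and Yi [16]. Their static structure for planar range counting is an approximate version of Chazelle's compressed range tree [4]. They also prove that counting in all rectangles requires $\Omega(\frac1\varepsilon\log^2\frac1\varepsilon)$ bits. This exceeds our budget when $R$ and $n$ are polynomial in $1/\varepsilon$, so we must exploit the nesting of cells. We do so with an encoding in the spirit of fractional cascading [5].

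Finally, our splitting rule is that of [9], the thinning of sorted lists goes back to Munro and Paterson [12], and the logarithmic potential in Lemma 2.1 resembles the one used for splay trees [14].

## 2 Rescaled Partitioning

Interleaving the bits of the integer parts of its coordinates turns a point into a *key* in $\{0,\dots,U-1\}$, where $U=R^d=2^h$. Each cell becomes a dyadic interval of keys. For a collection $X$ of keys and an integer $0\le q\le U$, let $\operatorname{rank}_X(q)$ be the number of keys smaller than $q$. The population of a cell is a difference of two ranks.

We first summarize a sequence of known length $N$ in $O(m)$ words, where $m$ and $N$ are powers of two and $m\le\min(N,U)$. The final product is an *$m$-sample* of the sequence $X$, meaning a sorted list $A$ of $m$ keys such that
$$\Bigl|\frac Nm\operatorname{rank}_A(q)-\operatorname{rank}_X(q)\Bigr|\le\frac{6N}{m}\qquad\text{for all }q.$$

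### 2.1 Data Structure

Let $H$ be the least power of two with $H\ge h$. Assume for now that $N\ge mH$, and put $\tau=N/(mH)$. We divide the sequence into *rounds* $t=0,\dots,H-1$ of $m\tau$ keys each.

Round $t$ uses a strictly increasing **coordinate map** $\phi_t$ from the keys to $[0,1)$. Initially $\phi_0(x)=x/U$.

The round grows a **forest** of half-open intervals, each with a counter. It starts with the $m$ roots $[i/m,(i+1)/m)$ and zero counters. A key $x$ is *charged* to the leaf containing $\phi_t(x)$, whose counter is incremented. When the counter of a leaf longer than $2^{-h-t}$ reaches $\tau$, the leaf is *split*: its two halves become its children, with zero counters. A round has at most $m$ splits, so the forest has at most $2m$ leaves and $3m$ nodes.

At the end of the round, let $J_0,J_1,\dots$ be the leaves from left to right. Let $\psi_t$ map each $J_j$ affinely and increasingly onto $[\frac{j}{2m},\frac{j+1}{2m})$, and define
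$$\phi_{t+1}=\psi_t\circ\phi_t .$$
The map $\psi_t$ is continuous and strictly increasing. On a leaf of depth $D$ its slope is $2^{D-1}$, where roots have depth zero. By induction, the values of $\phi_t$ and the endpoints used in round $t$ are multiples of $2^{-h-t}$. All these numbers therefore have $O(h)$ bits.

Let $P_j$ be the sum of the counters of all nodes lying entirely to the left of $J_j$. The **record** of the round consists of the shape of the forest and the numbers $\lfloor P_j/\tau\rfloor$. We keep the record and discard the counters.

For $0\le q<U$, our estimate $\hat r(q)$ of the rank is the sum, over all rounds $t$, of $\tau\lfloor P_j/\tau\rfloor$, where $J_j$ is the leaf of round $t$ containing $\phi_t(q)$. An unfinished round is treated as if it ended at the time of the query. We let $\hat r(U)$ be the number of keys received. The function $\hat r$ is nondecreasing, and $\hat r(0)=0$.

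### 2.2 Maintaining the Partition

**Records.** We list the nodes in preorder, writing one symbol for an inner node and another for a leaf. Before the symbol for $J_j$, $j\ge1$, we write $\lfloor P_j/\tau\rfloor-\lfloor P_{j-1}/\tau\rfloor$ *ticks*. Since $P_j\le m\tau$, the string has at most $4m$ symbols. One traversal produces it in $O(m)$ time.

A decoder for this string keeps the interval of the next node and the numbers of leaves and ticks passed. After an inner node, the next interval is its left half. After a leaf with right endpoint $e$, the next interval starts at $e$. Its length is the largest power of two, at most $1/m$, of which $e$ is an integer multiple. Thus the decoder has $O(h)$ bits of state and spends constant time per symbol.

We save the decoder's state after every $h$-th symbol, which adds $O(m)$ bits to the record. To find the leaf containing a number $y$, we use binary search to find the last saved state whose left endpoint is at most $y$, or take the initial state if there is none. We then decode at most $h$ symbols. This gives $\psi_t(y)$ and the corresponding $\lfloor P_j/\tau\rfloor$ in $O(h)$ time. Given the records, we can therefore evaluate $\phi_t$ or $\hat r$ in $O(h^2)$ time.

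**Insertions.** An ordinary insertion does not evaluate $\phi_t$. Instead, each leaf $J$ of the current forest stores
$$\mathit{first}(J)=\min\{x:\phi_t(x)\ge\inf J\},$$
taken to be $U$ if there is no such key. We compute this value when the leaf is created, by binary search on $x$, in $O(h^3)$ time. A key $x$ belongs to the last leaf with $\mathit{first}(J)\le x$.

The leaves form a linked list. Keys are supplied in sorted runs of length $m$, and a finger sweeps the list once per run. Each round consists of whole runs.

```
Algorithm 1  Insert(key x)
1: advance the finger to the last leaf J with first(J) ≤ x
2: count(J) ← count(J) + 1
3: if count(J) = τ and J is longer than 2^(−h−t) then
4:     split J; compute first(·) for its halves; put the finger on the left half
5: if round t has received mτ keys then
6:     write the record of round t; t ← t + 1
7:     if t < H, start a forest of m roots and compute first(·) for each
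```

We distinguish two kinds of work. *Routine* work is bounded separately for each batch of keys, while *maintenance* is bounded only in total. Here the sweeps are routine. Writing records and computing the values $\mathit{first}(J)$ are maintenance.

### 2.3 Complexity Analysis

**Lemma 2.1.** *If $X$ is the sequence received so far, then $0\le\operatorname{rank}_X(q)-\hat r(q)\le4N/m$ for every $q$.*

*Proof.* We may assume $0<q<U$. Suppose that $T\le H$ rounds have begun, and regard the last one as ending now. Let $G_t=[\phi_t(q-1),\phi_t(q)]$, and let $D_t$ be the number of nodes of round $t$ that contain $G_t$.

Consider round $t$, and let $J_j$ be the leaf containing $\phi_t(q)$. Every key counted in $P_j$ is smaller than $q$. Conversely, suppose that a key $x<q$ of this round is not counted in $P_j$, and let $J$ be the node to which it was charged. Then $J$ lies neither entirely to the left nor entirely to the right of $J_j$, so it contains $J_j$. It therefore contains both $\phi_t(x)$ and $\phi_t(q)$, and hence $G_t$.

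A node containing $G_t$ contains two multiples of $2^{-h-t}$. It is therefore longer than $2^{-h-t}$, and its counter is at most $\tau$. Allowing for the rounding of $P_j$, round $t$ contributes an error between $0$ and $\tau(D_t+1)$.

We claim that
$$|G_{t+1}|\ge2^{D_t-2}\,|G_t|. \tag{1}$$
If $D_t\ge1$, the nodes containing $G_t$ form a path from a root to a node of depth $D_t-1$. Every leaf meeting $G_t$ has at least that depth, so $\psi_t$ has slope at least $2^{D_t-2}$ throughout $G_t$. If $D_t=0$, then (1) holds because every slope is at least $1/2$.

Since $|G_0|=2^{-h}$ and $|G_T|<1$, inequality (1) gives $\sum_tD_t\le h+2T$. The total error is at most $\tau(h+3T)\le4H\tau=4N/m$. □

**Theorem 2.2.** *Let $m\le b\le N$ be powers of two, with $m\le U$, and let $N$ keys arrive in sorted arrays of length $b$. With $O(m)$ additional words we can estimate, after any array, all ranks to within $5N/m$, and produce an $m$-sample at the end. The routine work is $O(m)$ per array, and the total maintenance is $O(mh^4)$.*

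*Proof.* From each array we keep every $(b/m)$-th key and give it weight $b/m$. This changes a rank by less than $b/m$ per array, and so by at most $N/m$ in all. What remains is a sequence of $N'=Nm/b$ keys in sorted runs of length $m$. If $N'<mH$, we repeat each run $mH/N'$ times and divide the weights accordingly. The extra sweeps cost $O(mH)$, which we count as maintenance.

We apply rescaled partitioning to the resulting sequence. Its total weight is $N$, so Lemma 2.1 bounds its weighted error by $4N/m$. The weighted estimate $\hat r$ is thus within $5N/m$ of the original rank.

At the end, for $i=1,\dots,m$, let $a_i$ be the largest $q$ with $\hat r(q)<iN/m$. Then $a_i<q$ exactly when $\hat r(q)\ge iN/m$. The list $A=(a_1,\dots,a_m)$ satisfies $\operatorname{rank}_A(q)=\lfloor m\hat r(q)/N\rfloor$, so it is an $m$-sample. Binary search finds it in $O(mh^3)$ time.

The current forest takes $O(m)$ words. The records, packed consecutively in fields of equal length, take $O(mH)$ bits, which is also $O(m)$ words. Over all rounds we create $O(mH)$ nodes, at a cost of $O(h^3)$ each. □

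For the rest of the paper, $k$ is the least power of two with $k\ge10^4/\varepsilon$. After enlarging $R$ by a constant factor, we may assume $k\le U$. We collect the stream in *batches* of $k$ keys and sort each batch, with every key tagged by its position. Keys of an incomplete batch are counted exactly by queries.

Let $\sigma\ge1$ be the time per key needed to sort a batch deterministically in $O(k)$ words. Han [8] sorts $k$ word-sized integers deterministically in $O(k\log\log k)$ time and linear space, so $\sigma=O(\log\log\frac1\varepsilon)$. If $R\le\varepsilon^{-O(1)}$, radix sort gives $\sigma=O(1)$.

**Theorem 2.3.** *With $O(k)$ words we can estimate all ranks in a stream of unknown length $n$ to within $13n/k$. The routine work is $O(\sigma k)$ per batch. For $n\ge k$, the total maintenance is $O(kh^4\log(2n/k))$.*

*Proof.* We store the first $k$ keys exactly. The rest are divided into *epochs* $e=0,1,\dots$ of $k2^e$ keys. We process each epoch by Theorem 2.2 with $m=b=k$, and keep only its $k$-sample when it ends.

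During epoch $E$, the sample of epoch $E-1-i$ is thinned to the entries whose positions are divisible by $g_i=2^{\lfloor i/2\rfloor}$, with weights multiplied by $g_i$. Empty lists are dropped. The lists have $\sum_i\lfloor k/g_i\rfloor=O(k)$ entries in all, and updating them takes $O(k)$ time per epoch. The rank error is at most
$$5\cdot2^E+\sum_{i\ge0}(6+g_i)\,2^{E-1-i}<13\cdot2^E\le\frac{13n}{k}.$$
At most $\log(2n/k)$ epochs have begun, which gives the bound on maintenance. □

Cell populations are therefore estimated to within $26n/k<\varepsilon n/2$. The amortized update time is $O(\sigma+h^4\frac kn\log\frac{2n}{k})$. It is always $O(h^4)$, and it is $O(\sigma)$ when $n\ge\varepsilon^{-1}\log^6R$. This proves Theorem 1.1(a) except for the worst-case bound, which we prove in Section 4.2.

## 3 Applications

### 3.1 Hot and Cold Spots

The procedures in this subsection use only estimates $\hat c(Q)$ of the cell populations. They apply equally to an entire stream, a window, or a time interval inside a window.

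**Hot spots.** We run the summary with error $\varepsilon n/4$ and search the quadtree from its root, entering a cell when its estimate is at least $3\varepsilon n/4$. Every cell with at least $\varepsilon n$ points is entered, and no cell with fewer than $\varepsilon n/2$ points is. At most $2/\varepsilon$ cells are entered per level, so the search makes $O(\frac1\varepsilon\log R)$ queries. It needs no stack, since a cell determines its parent.

**Cold spots.** A cell that is examined but not entered has fewer than $\varepsilon n$ points. Every cell with fewer than $\varepsilon n/2$ points is contained in such a cell.

**Hierarchical hot spots.** We use the reporting rule and counting argument of [11]. Let the error be $\varepsilon n$, and fix a threshold $\theta\ge5\varepsilon$. The *residual population* of a cell is the number of its points outside its reported proper subcells. We search as above, entering cells with estimate at least $(\theta-\varepsilon)n$. On leaving a cell $Q$, we report it if
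$$\hat c(Q)+\varepsilon n-\sum_{Q'}\bigl(\hat c(Q')-\varepsilon n\bigr)\ge\theta n,$$
where $Q'$ ranges over the maximal cells already reported inside $Q$.

The left side is at least the residual population of $Q$. Hence every unreported cell has residual population below $\theta n$. The left side exceeds the residual population by at most $2\varepsilon n$ for each estimate that it uses. Summing over the $p$ reported cells gives $p\theta n\le n+4p\varepsilon n$. Thus $p\le1/(\theta-4\varepsilon)$, and the output fits in $O(1/\varepsilon)$ words.

### 3.2 Ranks and Quantiles

For $d=1$, the estimate of Theorem 2.3 is nondecreasing, so binary search turns it into approximate quantiles.

If queries are frequent, we can tabulate $k$ quantiles after every $n/k$ arrivals, as in the proof of Theorem 2.2. This takes $O(kh^3)$ time. Answering from the table adds $O(n/k)$ to the error and takes $O(\log\frac1\varepsilon)$ time per query. When $n\ge\varepsilon^{-2}\log^6R$, the tabulation adds only $O(1)$ to the amortized update time.

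## 4 Extensions of the Streaming Model

### 4.1 The Sliding Window Model

We now need to remember when the keys arrived. We describe two structures for this purpose. The first is built online, but is too large at fine time resolution. The second is compact at fine resolution, but is built offline. We will use the first to prepare small inputs for the second.

#### 4.1.1 The time tree

Let $m\le b\le N$ be powers of two with $b\le U$, and let $\ell$ be an integer with $1\le\ell\le\log m$. Put $\Delta=N/m$, and let $\lambda$ be the least power of two with $\lambda\ge\ell$. A sequence $X$ of $N$ keys is cut into $2^\ell$ equal *slices*, and $X_{\le j}$ denotes its first $j$ slices. The keys arrive in sorted arrays of length $b$, tagged with their positions. We write $\log^+x=\max(0,\log x)$.

**Lemma 4.1.** *There is a structure of $O(b)$ words and $O(m\ell^2)$ further bits with the following properties.*

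*(i) Once the first $j$ slices have been processed, it estimates $\operatorname{rank}_{X_{\le j}}(q)$ to within $180\Delta$, for every $q$.*

*(ii) At the end, its estimates equal $\frac\Delta\lambda\operatorname{rank}_{Y_{\le j}}(q)$ for a sequence $Y$ of $m\lambda$ keys in $2^\ell$ equal slices. We can write out $Y$ using $O(m\lambda)$ words and $O(m\lambda\ell)$ time.*

*(iii) The routine work is $O(b+b\log^+(b/\Delta))$ per array, and the total maintenance is $O(m\ell^2h^4)$.*

*Proof.* Consider the complete binary tree whose leaves are the slices. A node $v$ of depth $i$ corresponds to a sequence $X_v$ of $N2^{-i}$ keys. Put
$$s_i=\min(2^{\lfloor i/2\rfloor},\lambda),\qquad m_i=ms_i2^{-i},\qquad \eta_i=6\Delta/s_i .$$
Each $m_i$ is a power of two with $1\le m_i\le m2^{-i/2}$. Hence
$$\sum_{i=0}^\ell m_i=O(m),\qquad\sum_{i=0}^\ell\eta_i\le6\Delta\Bigl(4+\frac{\ell+1}{\lambda}\Bigr)\le36\Delta. \tag{2}$$

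*Construction.* For each node $v$ of depth $i$ we compute an $m_i$-sample $A_v$ of $X_v$. Its rank error is at most $\eta_i$.

If $|X_v|>b$, we use Theorem 2.2. The other nodes lie within a single array. We visit them depth first, splitting the sorted list of each node by position into the sorted lists of its children. We obtain $A_v$ by taking evenly spaced entries of the list, or by repeating all entries equally if $m_i>|X_v|$. In both cases, children are finished before their parents.

Let $A_v^*$ denote $A_v$ with each entry repeated $\lambda/s_i$ times. This list is not stored. It has $m\lambda2^{-i}$ entries, each representing $\delta=\Delta/\lambda$ keys.

When an inner node $v$ with left child $u$ and right child $u'$ is finished, we merge $A_u^*$ and $A_{u'}^*$. We keep only the *pattern* $\pi_v$ of the merge, which has a zero for each entry from $u$ and a one for each entry from $u'$. We then discard $A_u$ and $A_{u'}$. Thus samples survive only at the maximal finished nodes, which have distinct depths.

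*Space and time.* At any moment, each depth $i$ has at most one active instance of Theorem 2.2 and $O(1)$ samples. By (2), these take $O(m)$ words in all. The sorted lists along the depth-first search take $O(b)$ words. The patterns take $m\lambda$ bits per depth and are stored in fixed positions.

The depths with $N2^{-i}>b$ cost $O(\sum_i m_i)=O(m)$ routine work per array. Every node has at least $\Delta$ keys, so there are at most $1+\log^+(b/\Delta)$ other depths, each costing $O(b)$. The maintenance at depth $i$, merges included, is $O(2^im_ih^4+m\lambda)=O(m\lambda h^4)$. This proves (iii).

*Estimates.* For each maximal finished node $z$, define $Y_z=A_z^*$. Going down, deal the sorted list $Y_v$ to the children of $v$ according to $\pi_v$: an entry goes left if the corresponding bit is zero, and right otherwise. Fix $q$, and write
$$y_v=\delta\operatorname{rank}_{Y_v}(q),\qquad a_v=\delta\operatorname{rank}_{A^*_v}(q),\qquad e_v=|y_v-\operatorname{rank}_{X_v}(q)|.$$

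Let $v$ have depth $i$ and children $u,u'$. The entries of $Y_v$ below $q$ form a prefix of $Y_v$. So $y_u/\delta$ and $y_{u'}/\delta$ count the zeros and the ones in a prefix of $\pi_v$. The same is true of $a_u/\delta$ and $a_{u'}/\delta$, for a possibly different prefix. One of the two prefixes contains the other, so $y_u-a_u$ and $y_{u'}-a_{u'}$ cannot have opposite signs. Consequently
$$|y_u-a_u|+|y_{u'}-a_{u'}|=|y_v-a_u-a_{u'}|\le e_v+2\eta_{i+1},$$
and therefore
$$e_u+e_{u'}\le e_v+4\eta_{i+1}. \tag{3}$$

Let $z$ be the maximal finished node containing slice $j$. Then $X_{\le j}$ is the disjoint union of the sequences of the following nodes:

- the maximal finished nodes to the left of $z$;
- the nodes hanging to the left of the path from $z$ to leaf $j$;
- leaf $j$ itself.

Our estimate is the sum of $y_v$ over these nodes. The maximal finished nodes, including $z$, have total error at most $\sum_i\eta_i$. Telescoping (3) along the path adds at most $4\sum_i\eta_i$. By (2), the error is at most $180\Delta$. We compute the required values $y_v$ by scanning the surviving samples and counting bits in the patterns along the path, in $O(m\lambda)$ time. This proves (i).

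At the end, $z$ is the root. Carrying out the dealing explicitly and concatenating the lists at the leaves gives the sequence $Y$ of (ii). □

#### 4.1.2 The cell history

For dyadic intervals, fine timing information can be stored much more compactly. Each interval inherits a partition of time from its parent and keeps only as many boundaries as its own population requires.

**Lemma 4.2.** *Let $Y$ consist of $K$ slices of $\lambda$ keys each. There is a string of $O(Kh)$ bits from which the number of keys of $Y_{\le j}$ in any dyadic interval can be estimated to within $\lambda$, for every $j$. It can be built with $O(K\lambda)$ words in $O(K\lambda h)$ time, and queried in $O(Kh)$ time.*

*Proof.* Let $c(I)$ be the number of keys of $Y$ in the dyadic interval $I$, and call $I$ *heavy* if $c(I)\ge\lambda$. The heavy intervals form a subtree containing the root of the binary tree of dyadic intervals.

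For each heavy $I$ we define a partition $\Pi_I$ of the slices into consecutive *groups*, each containing at most $\lambda$ keys of $I$. At the root, the groups are the individual slices. For a heavy child $I'$ of $I$, we scan the groups of $\Pi_I$ and merge them greedily. A new group starts whenever the current one would otherwise exceed $\lambda$ keys of $I'$. Two adjacent groups of $\Pi_{I'}$ then contain more than $\lambda$ keys of $I'$, so
$$|\Pi_{I'}|\le\frac{2c(I')}{\lambda}+1\le\frac{3c(I')}{\lambda}.$$
Each of the $h+1$ levels therefore has at most $3K$ groups in all.

For a heavy $I$, let $c_g$ be the number of its keys in its first $g$ groups. We store:

- $|\Pi_I|$ in unary, and two bits saying which children are heavy;
- the differences $\lfloor c_g/\lambda\rfloor-\lfloor c_{g-1}/\lambda\rfloor$, each of which is zero or one;
- for each heavy child $I'$, one bit per group of $\Pi_I$, saying whether it starts a group of $\Pi_{I'}$.

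These items take $O(|\Pi_I|)$ bits. Concatenating them in breadth-first order gives $O(Kh)$ bits.

To answer a query $(I,j)$, we scan the string once, following the ancestors of $I$ and the index of the group that contains slice $j$. If $I$ is not heavy, we answer zero. Otherwise, if slice $j$ lies in group $g$ of $\Pi_I$, we answer $\lambda\lfloor c_g/\lambda\rfloor$. Both this answer and the true count lie in $[c_g-\lambda,c_g]$.

We build the string level by level. For each heavy interval of the current level, we keep its keys in sequence order, labeled with their group numbers. Passing to the next level takes $O(K\lambda)$ time and words. □

We call this string the *cell history* of $Y$.

#### 4.1.3 The window summary and its analysis

**Theorem 4.3.** *For a window of size $n\ge k$, there is a summary of $O(k)$ words that estimates the population of any cell, during any time interval inside the window, to within $\varepsilon n/2$. The routine work per batch is $O(k(\sigma+\log^+(k^2/n)))$. The maintenance for any $O(n)$ consecutive keys is $O(kh^6)$.*

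*Proof.* Let $N$ be the least power of two with $N\ge n$, and put $\Delta=N/k$. We cut the stream into *frames* of $N$ keys and retain information about the current frame and the preceding one. Let $S$ be the least power of two with $S\ge\log k$. Each frame is cut into $S$ equal *segments*.

Each frame has an *outer* time tree, with $m=b=k$ and $\ell=\log S$. Its slices are the segments.

The current segment also has an *inner* time tree, for a sequence of length $N/S$, with
$$m=k/S,\qquad b=\min(k,N/S),\qquad \ell=\log(k/S).$$
Its slices have $\Delta$ keys, and both trees have the same parameter $\Delta$. If a batch spans several segments, we distribute its sorted keys among them in $O(k)$ time.

When a segment ends, we write out the sequence $Y$ of its inner tree. Here $\lambda\le S$, so $Y$ has at most $k$ keys, in $k/S$ slices of $\lambda$ keys. We build the cell history of $Y$, and then discard $Y$ and the inner tree.

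*Space.* Apart from $O(k)$ words, we store the following.

- The patterns of two outer trees take $O(k\log^2S)=O(k\log k)$ bits.
- The patterns of one inner tree take $O(\frac kS\log^2k)=O(k\log k)$ bits.
- At most $2S$ cell histories take $O(\frac kSh)$ bits each.

Since $\log k\le h$, the total is $O(k)$ words. Building a cell history also fits in $O(k)$ words.

*Approximation quality.* Consider the population of a cell in a processed prefix of a frame. The prefix consists of some whole segments, some whole slices of the next segment, and fewer than $\Delta$ further keys.

Two rank queries to the outer tree handle the first part, with error at most $360\Delta$. For the second part we use the inner tree if it still exists, with the same error. Otherwise we use the cell history and multiply its answer by $\Delta/\lambda$. By Lemmas 4.1 and 4.2, the error is then at most $361\Delta$. We ignore the third part. The error for the prefix is at most $722\Delta$.

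Keys of an incomplete batch are counted exactly. The rest of a time interval in the window lies in the two retained frames, so its count is a signed sum of at most three prefix counts. The total error is at most
$$2166\Delta<4332\,n/k<\varepsilon n/2.$$

*Time.* The routine bound follows from Lemma 4.1(iii), because $b/\Delta\le k^2/n$. In one frame, the time trees need $O(kh^4\log^2k)$ maintenance, and the $S$ conversions to cell histories need $O(kh)$ each. The sum is $O(kh^6)$. □

If $n<k$, we simply store the window. Otherwise the update time, amortized over a stream of at least $n$ points, is
$$O\bigl(\sigma+\log^+(k^2/n)+kh^6/n\bigr).$$
This gives the space bound and the amortized bounds of Theorem 1.1(b).

### 4.2 Worst-Case Update Time

Maintenance comes in bursts, and we have no room to queue the keys that arrive during a burst. When $n\ge n_0=\varepsilon^{-2}\log^6R$, however, there are so few of these keys that we can afford to lose them.

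In this range, Theorems 2.3 and 4.3 both have routine work $O(\sigma k)$ per batch. Choose $\nu=C\sigma$, with the constant $C$ large enough that the routine work is at most $\nu k/2$ steps. On each arrival we perform $\nu$ steps of work on the last accepted batch, while collecting the next batch in a second buffer. If that buffer fills before the work is done, we discard its contents. The summary is built on the keys that are not discarded. For an entire stream, we adopt this schedule only from time $n_0$ on.

Suppose that an accepted batch needs $x$ steps of maintenance. If $x\le\nu k/2$, it causes no loss. Otherwise its total work is less than $2x$, and at most $2x/\nu$ keys are discarded while it is processed.

**Entire streams.** By time $n$ we have discarded $O(kh^4\log n)/\nu$ keys. Since $(\log n)/n\le(\log n_0)/n_0$ and $\log n_0=O(h)$, this is $O(\varepsilon n)/\nu$. For large $C$ it is at most $\varepsilon n/2$, so the total error is at most $\varepsilon n$.

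**Windows.** Let $D$ be the number of discarded keys among the last $n$ arrivals. The batches responsible for them lie among $O(n)$ consecutive accepted keys. Hence $D=O(kh^6)/\nu=O(\varepsilon n)/\nu$, which is at most $\varepsilon n/4$ for large $C$.

For any $a\le n$, compare the last $a$ arrivals with the last $a$ undiscarded keys, taking all of them if there are fewer. Each collection has at most $D$ members missing from the other, so their populations in any cell differ by at most $D$. A time interval is a difference of two suffixes of the stream, and we query the summary with the same two suffix lengths. This adds at most $2D\le\varepsilon n/2$ to the error.

In both models, each arrival now costs $O(\sigma)$ time. A query first completes any pending work, which takes $O(kh^6)$ time and causes no further loss. This dominates the time needed to compute an estimate. All the upper bounds of Theorem 1.1 are now proved.

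## 5 A Matching Lower Bound

We combine a standard counting argument with the following result of Wang [15, Theorem 1.1]. *For integers $\kappa\ge2$ and $n\ge3\kappa$, a deterministic streaming algorithm that estimates the frequency of every symbol in a string of length $n$ over $\kappa$ symbols, to within $n/(3(\kappa-1))$, needs $\Omega(\kappa\log(n/\kappa))$ bits.*

**Theorem 5.1.** *Let $\varepsilon\le1/6$ and $R^d,n\ge1/\varepsilon$. A deterministic algorithm that estimates the population of every unit cell in a sliding window of size $n$, to within $\varepsilon n$, needs $\Omega(\frac1\varepsilon\log(Rn))$ bits.*

*Proof.* Let $U=R^d$ and $\kappa=\lfloor1/(3\varepsilon)\rfloor$. Then $2\le\kappa\le U$, $n\ge3\kappa$, and $\varepsilon n\le n/(3(\kappa-1))$. Applying Wang's theorem to the first window gives a bound of $\Omega(\kappa\log(n/\kappa))$ bits.

Next put $g=\lfloor2\varepsilon n\rfloor+1$. Since $g\le3\varepsilon n$, we have $\kappa g\le n$. Consider the $U^\kappa$ streams made of $\kappa$ blocks, each consisting of $g$ copies of one key. Take two of these streams and the last block in which they differ. Append the same padding to both until that block is at the oldest end of a full window. The population of some unit cell now differs between the two windows by $g>2\varepsilon n$. The two streams must therefore have led to different memory states before the padding. This gives a bound of $\Omega(\kappa\log U)$ bits.

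Together, the two bounds give $\Omega(\kappa\log(Un/\kappa))$. Since $\kappa\le\sqrt{Un}$, this is $\Omega(\frac1\varepsilon\log(Rn))$. □

## 6 Conclusion

When $R^d,n\ge1/\varepsilon$, deterministically tracking every level of the quadtree over a sliding window takes the same space, up to a constant factor, as tracking the unit cells alone. For long streams and windows, an update costs no more than the per-key time for sorting $O(1/\varepsilon)$ integers. It remains open whether the same update time is possible for short windows, and whether constant update time is possible for every domain size.

## References

[1] A. Arasu and G. S. Manku. Approximate counts and quantiles over sliding windows. In *Proc. 23rd PODS*, 2004, pp. 286–296.

[2] R. Ben Basat, G. Einziger, I. Keslassy, A. Orda, S. Vargaftik, and E. Waisbard. Memento: Making sliding windows efficient for heavy hitters. arXiv:1810.02899, 2018.

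[3] R. Ben Basat, R. Friedman, and R. Shahout. Heavy hitters over interval queries. arXiv:1804.10740, 2018.

[4] B. Chazelle. A functional approach to data structures and its use in multidimensional searching. *SIAM J. Comput.* **17** (1988), 427–462.

[5] B. Chazelle and L. J. Guibas. Fractional cascading: I. A data structuring technique. *Algorithmica* **1** (1986), 133–162.

[6] G. Cormode, F. Korn, S. Muthukrishnan, and D. Srivastava. Finding hierarchical heavy hitters in data streams. In *Proc. 29th VLDB*, 2003.

[7] M. Gupta, M. Singhal, and H. Wu. Optimal quantile estimation: Beyond the comparison model. In *Proc. 65th FOCS*, 2024. arXiv:2404.03847.

[8] Y. Han. Deterministic sorting in $O(n\log\log n)$ time and linear space. *J. Algorithms* **50** (2004), 96–105.

[9] J. Hershberger, N. Shrivastava, S. Suri, and C. D. Tóth. Adaptive spatial partitioning for multidimensional data streams. *Algorithmica* **46** (2006), 97–117.

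[10] L. K. Lee and H. F. Ting. A simpler and more efficient deterministic scheme for finding frequent items over sliding windows. In *Proc. 25th PODS*, 2006, pp. 290–297.

[11] M. Mitzenmacher, T. Steinke, and J. Thaler. Hierarchical heavy hitters with the Space Saving algorithm. In *Proc. ALENEX*, 2012. arXiv:1102.5540.

[12] J. I. Munro and M. S. Paterson. Selection and sorting with limited storage. *Theoret. Comput. Sci.* **12** (1980), 315–323.

[13] N. Shrivastava, C. Buragohain, D. Agrawal, and S. Suri. Medians and beyond: New aggregation techniques for sensor networks. In *Proc. 2nd SenSys*, 2004.

[14] D. D. Sleator and R. E. Tarjan. Self-adjusting binary search trees. *J. ACM* **32** (1985), 652–686.

[15] Y. Wang. Tight streaming lower bounds for deterministic approximate counting. In *Proc. SODA*, 2025. arXiv:2406.12149.

[16] Z. Wei and K. Yi. Tight space bounds for two-dimensional approximate range counting. *ACM Trans. Algorithms* **14** (2018), Article 23. See also arXiv:1207.4382.
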